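# Finite-Type Approximation of Nonatomic Public Products Games: A Threshold at Dimension Five

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well $n$ weighted types, taken from the family that describes a nonatomic population, can reproduce its aggregate Wardrop equilibrium under all tariffs at once. We consider public products games with a fixed number $T$ of products, uniformly bounded convex action sets, convex private costs and no coupling constraint. Tariffs are uniformly bounded, Lipschitz and strongly monotone. We prove that the best worst-case error is $o(n^{-1/2})$ if and only if $T\le4$. It has order $n^{-1/2}$ for $T=5$ and $\sqrt{\log n/n}$ for every $T\ge6$. In the latter case, a single population with five Lipschitz parameters shows that no choice of types and masses beats random sampling by more than a constant factor. For $T\le5$, the error lies between constant multiples of $n^{-4/(T+3)}$ and $n^{-(T+3)/(3T+1)}$. The exact exponent remains open for $T=2,3,4$.

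## 1. Introduction

We study how far the approximation of a nonatomic aggregative game by finite-type games, introduced by Jacquot and Wan [5], can be improved by choosing the types and their masses optimally.

**A motivating example.** An electricity operator divides the day into $T$ periods and wishes to compare many tariffs. It replaces its customers, once and for all, by a panel of $n$ weighted households. For each tariff, it computes the equilibrium load of the panel. How large must the panel be?

The convergence theorem of [5, Theorem 3.1] bounds the error by the square root of the distance between a household and its representative. For households described by $l$ parameters, the meshgrid of [5, Section 3.3] therefore guarantees an error $O(n^{-1/(2l)})$. In the two-period example of [5, Section 4], this bound is of order $n^{-1/2}$, whereas the true error is of order $n^{-1}$. One may hope that a well-chosen panel always improves on $n^{-1/2}$. We show that the answer depends on the number of periods.

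**Main results.** We work with the public products games of [5], without coupling constraint. The error is measured on the aggregate, uniformly over bounded, Lipschitz, strongly monotone tariffs. Theorem 3.1 gives upper bounds that require only measurability with respect to the type. Theorem 3.2 gives lower bounds for every choice of masses and of types in the given family. Up to constants, the results are as follows.

| $T$ | 1 | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|---|
| achievable for every population | $n^{-1}$ | $n^{-5/7}$ | $n^{-3/5}$ | $n^{-7/13}$ | $n^{-1/2}$ | $\sqrt{\log n/n}$ |
| unavoidable for some population | $n^{-1}$ | $n^{-4/5}$ | $n^{-2/3}$ | $n^{-4/7}$ | $n^{-1/2}$ | $\sqrt{\log n/n}$ |

For $T\ge6$, the hard population does not depend on $n$ and satisfies the hypotheses of the meshgrid construction. Proposition 4.1 gives the same barrier, for $T\ge7$, when all players have the same linear cost and differ only in their action sets.

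**Related work.** Square-root bounds for clustered populations are proved in [5, 6]. They also cover coupling constraints, which we do not treat.

For the tariff $X\mapsto X-q$, computing the equilibrium amounts to evaluating a proximal map at $q$. Davis and Drusvyatskiy [4] show that sampling approximates proximal maps uniformly on bounded sets at rate $n^{-1/2}$, up to a logarithmic factor. Our upper bound for $T\ge6$ is essentially theirs. What is new in these dimensions is that it cannot be improved, logarithm included, even with optimized points and weights.

Sparsification theorems for sums of norms [7, 11] control the values of a convex function. Through inequality (3) below, they control equilibria only after taking a square root. For averages of hinge functions, Siegel [12], extending Matoušek [10], also approximates gradients, at rate $n^{-1/2-1/(2T)}$. This beats $n^{-1/2}$ in every dimension. Theorem 3.2 shows that, for general convex types and $T\ge4$, this rate fails even for equilibria.

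Several ideas are borrowed. The reweighting scheme of Section 3.2 follows [10, 12]. Lemma 3.2 adapts Macbeath-region coverings [2] and their counting by duality [1]. The lower bounds use bumps of height $\varepsilon$ and radius $\sqrt\varepsilon$, as in [3], and sign matrices familiar from [8, 13]. Tian and Royset [15] encode bits in the kink of a convex function to refute uniform laws of large numbers for subdifferentials. Our construction uses the same device, at a scale large enough to move the equilibrium.

**Structure.** Section 2 presents the model and a stability estimate. Section 3 states and proves the two theorems. Section 4 returns to the electricity example.

**Notation.** The Euclidean norm is $|\cdot|$, $B_r(p)$ is the closed ball, and $B_r=B_r(0)$. A symmetric convex body $W$ has polar $W^\circ$ and gauge $\|\cdot\|_W$. The conjugate of a convex function $\psi$ is $\psi^*$. Constants denoted by $C$, or hidden in $\lesssim$ and $\asymp$, depend only on $T$ and on the parameters $R,\beta,\Lambda$ below.

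## 2. Populations, Tariffs and Aggregate Equilibrium

### 2.1. Public products games

**Definition 2.1.** A *type* $\tau$ consists of a nonempty compact convex action set $\mathcal X_\tau\subset\mathbb R^T$ and a continuous convex private cost $h_\tau$ on $\mathcal X_\tau$. Under a *tariff* $c$, a player of type $\tau$ who plays $x$ when the aggregate action is $X$ pays
$$f_\tau(x,X)=\langle x,c(X)\rangle+h_\tau(x).$$
A *population* is a probability measure $\mu$ on a measurable family $\mathcal S$ of types.

Additive constants in $h_\tau$ are irrelevant, so we normalize $\min h_\tau=0$. The *surplus* of type $\tau$ is
$$\phi_\tau(p)=\max_{x\in\mathcal X_\tau}\ \langle p,x\rangle-h_\tau(x).$$

**Assumption 1 (Types).** Every $\mathcal X_\tau$ lies in $B_R$, and $\tau\mapsto\phi_\tau(p)$ is measurable for each $p$.

**Assumption 2 (Tariffs).** The map $c:B_R\to B_\Lambda$ is $\Lambda$-Lipschitz, and $\langle c(X)-c(Y),X-Y\rangle\ge\beta|X-Y|^2$ for all $X,Y$, where $\beta>0$.

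Each $\phi_\tau$ is convex and $R$-Lipschitz, and vanishes at $0$. The set of best replies to $X$ is $\partial\phi_\tau(-c(X))$. A *Wardrop equilibrium* is a measurable profile $(x_\tau)$ of best replies to $X=\int x_\tau\,d\mu$.

Put $\Phi_\mu=\int\phi_\tau\,d\mu$. The elements of $\partial\Phi_\mu(p)$ are exactly the integrals of measurable selections of $\partial\phi_\tau(p)$ [14]. Hence $X$ is an equilibrium aggregate if and only if
$$X\in\partial\Phi_\mu(-c(X)).\tag{1}$$
A solution exists by Kakutani's theorem. It is unique because $\partial\Phi_\mu$ is monotone and $c$ is strongly monotone. We denote it by $X(\mu,c)$.

For the tariff $c_q(X)=X-q$, relation (1) gives $X(\mu,c_q)=q-\operatorname{prox}_{\Phi_\mu}(q)$, which is $1$-Lipschitz in $q$.

**Definition 2.2.** An *$n$-type approximation* is a probability measure $\nu$ carried by at most $n$ points of $\mathcal S$. Its error is
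$$\operatorname{err}(\mu,\nu)=\sup_c|X(\mu,c)-X(\nu,c)|,$$
where $c$ ranges over the tariffs satisfying Assumption 2.

**Remark 2.1.** Both requirements in this definition are needed for the question to have content. For one known tariff, Carathéodory's theorem applied to the equilibrium profile gives an exact approximation with $T+1$ types. If types outside $\mathcal S$ were allowed, one fictitious player with surplus $\Phi_\mu$ would be exact, but she would be as complicated as the whole population. The two constructions of [5] select types from the given family, independently of the tariff.

### 2.2. Stability of the aggregate equilibrium

Fix $\varepsilon\in(0,1]$, and put $B=B_{\Lambda+1}$ and $\ell=\varepsilon/\sqrt T$. Let $\kappa_0$ be the uniform law on $[0,\ell]^T$. For $1\le i\le T$, let $\kappa_i$ be the Dirac mass at $\ell e_i$. These laws are carried by $B_\varepsilon$. For $\kappa$ among them, define
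$$\phi^\kappa_\tau(p)=\int\phi_\tau(p+y)\,d\kappa(y),\qquad g^\kappa_p(\tau)=\frac{\phi_\tau^\kappa(p)-\phi_\tau(p)}{\varepsilon}.\tag{2}$$
Then $|g^\kappa_p|\le R$. We compare populations through
$$d_\varepsilon(\mu,\nu)=\max_\kappa\sup_{p\in B}\Big|\int g^\kappa_p\,d(\nu-\mu)\Big|.$$

**Lemma 2.1.** *Under Assumptions 1 and 2, $\operatorname{err}(\mu,\nu)\lesssim\varepsilon+d_\varepsilon(\mu,\nu)$.*

*Proof.* Let $X=X(\mu,c)$, $\hat X=X(\nu,c)$, $p=-c(X)$, $\hat p=-c(\hat X)$ and $F=\Phi_\nu-\Phi_\mu$. Adding the two subgradient inequalities given by (1) yields
$$\beta|\hat X-X|^2\le\langle\hat X-X,p-\hat p\rangle\le F(p)-F(\hat p).\tag{3}$$

Put $\eta=d_\varepsilon(\mu,\nu)$ and $\bar F=\int F(\cdot+y)\,d\kappa_0(y)$. On $B_\Lambda$, we have $|F-\bar F|\le\eta\varepsilon$. Moreover, $\partial_i\bar F$ is there an average of quotients $(F(z+\ell e_i)-F(z))/\ell$ with $z\in B$, so $|\nabla\bar F|\le T\eta$. Thus
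$$\beta|\hat X-X|^2\le2\eta\varepsilon+T\Lambda\eta\,|\hat X-X|,$$
and the claim follows. ∎

**Proposition 2.1 (Sampling).** *Under Assumption 1, let $\nu$ be the empirical measure of $n\ge2$ independent draws from $\mu$. With probability at least $1-1/n$,*
$$d_\varepsilon(\mu,\nu)\lesssim\varepsilon+\sqrt{\log(n/\varepsilon)/n}.$$

*Proof.* The map $p\mapsto g_p^\kappa(\tau)$ is $(2R/\varepsilon)$-Lipschitz. Apply Hoeffding's inequality and a union bound on an $\varepsilon^2$-net of $B$ with at most $C\varepsilon^{-2T}$ points. ∎

## 3. Approximating a Population with $n$ Types

**Theorem 3.1 (Upper bounds).** *Under Assumptions 1 and 2, every population $\mu$ has, for every $n\ge2$, an $n$-type approximation $\nu$ with*
$$\operatorname{err}(\mu,\nu)\lesssim\begin{cases}n^{-\frac{T+3}{3T+1}}&\text{if }T\le5,\\[2pt] \sqrt{\log n/n}&\text{if }T\ge6.\end{cases}$$
*Independent sampling achieves the second bound with probability at least $1-1/n$.*

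**Theorem 3.2 (Lower bounds).** *The following hold with families in which every action set is $[0,1]^T$ and the private costs have uniformly bounded, uniformly Lipschitz gradients. The constants depend only on $T$.*

*i) Let $T\le5$. For every $n$, there are a finite family and a population $\mu$ such that every $n$-type approximation $\nu$ satisfies*
$$\max_{q\in[0,2]^T}|X(\mu,c_q)-X(\nu,c_q)|\gtrsim n^{-\frac4{T+3}}.$$

*ii) Let $T\ge6$. There are a family $(h_s)_{s\in\mathbb R^5}$, with $\nabla h_s(x)$ Lipschitz in $(x,s)$, and a compactly supported population $\mu$ such that, for every $n\ge2$, every $n$-type approximation $\nu$ satisfies*
$$\max_{q\in[0,2]^T}|X(\mu,c_q)-X(\nu,c_q)|\gtrsim\sqrt{\log n/n}.$$

These games satisfy Assumptions 1 and 2 with $R=\sqrt T$, $\beta=1$ and $\Lambda=3\sqrt T$. In ii), the atoms of $\nu$ may lie anywhere in $\mathbb R^5$, so averaged parameters such as those of the meshgrid are covered.

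We first establish two covering lemmas and a reweighting lemma, from which Theorem 3.1 follows. The hard populations are built afterwards.

### 3.1. Covering the space of prices

In this subsection, $\kappa$ is fixed and we write $g_p=g_p^\kappa$. We also fix a finitely supported population $\lambda$, and $\|\cdot\|_r$ is the norm of $L^r(\lambda)$. Define
$$\psi(p)=\int(\phi_\tau+\phi_\tau^\kappa)(p)\,d\lambda+\tfrac12|p|^2,$$
$$\Delta(p,\xi)=\psi(p)+\psi^*(\xi)-\langle p,\xi\rangle\ge0,\qquad K_t(p)=\{\xi:\Delta(p,\xi)\le t\}.$$
Let $p\in B$, $t>0$ and $\xi_0\in\partial\psi(p)$. The closed convex sets $K_t(p)$ have four elementary properties.

**(a)** $K_t(p)\supset B_{\sqrt t}(\xi_0)$, and $K_t(p)\subset B_C$ if $t\le1$.

Indeed, strong convexity gives $\Delta(p,\xi)\le|\xi-\xi_0|^2/2$. Also, a nonzero $\xi\in K_t(p)$ satisfies $|\xi|\le t+\psi(p+\xi/|\xi|)-\psi(p)$.

**(b)** $K_{at}(p)-\xi_0\subset a\,(K_t(p)-\xi_0)$ for $a\ge1$.

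This holds because $\Delta(p,\cdot)$ is convex and vanishes at $\xi_0$.

**(c)** If $\langle\xi-\xi_0,y\rangle\le t$ for all $\xi\in K_t(p)$, then $\psi(p+y)-\psi(p)-\langle\xi_0,y\rangle\le t$.

The left side is $\sup_\xi\{\langle\xi-\xi_0,y\rangle-\Delta(p,\xi)\}$. By (b), the terms with $\Delta(p,\xi)>t$ are nonpositive.

**(d)** $\operatorname{vol}K_t(p)\gtrsim t^{(T-1)/2}\operatorname{diam}K_t(p)$.

By (a), the set contains a cone of height at least $\frac12\operatorname{diam}K_t(p)$ over a $(T-1)$-dimensional ball of radius $\sqrt t$.

For $\rho\in(0,1]$, call $p\in B$ *$\rho$-regular* if $\operatorname{diam}K_{\rho\varepsilon}(p)<\rho$, and *$\rho$-singular* otherwise. By (b), a $(\rho/2)$-regular point is $\rho$-regular. By (a), no point is $\rho$-regular when $\rho\le\varepsilon$. Put
$$N(\rho)=\rho^{-1}(\rho\varepsilon)^{-(T-1)/2}.$$

**Lemma 3.1 (Regular prices).** *Let $T\ge2$. There is a set of at most $CN(\rho)$ $\rho$-regular points such that every $\rho$-regular $p$ satisfies $\|g_p-g_{p'}\|_1\le24\rho$ for some $p'$ in this set.*

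*Proof.* For regular $p$, let $w(p)$ be the largest $w\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ with $\operatorname{diam}K_{\rho w}(p)<\rho$. By (a), $w(p)<\rho$. By (b), $\operatorname{diam}K_{\rho w(p)}(p)\ge\rho/2$.

For each $w$, choose a maximal family of points with $w(p)=w$ whose sets $K_{\rho w}(p)$ are disjoint. By (a) and (d), it has at most $C\rho^{-1}(\rho w)^{-(T-1)/2}$ elements. Since $T\ge2$, the sum over $w$ is at most $CN(\rho)$.

Let $p$ be regular, $w=w(p)$ and $t=\rho w$. By maximality, there are a chosen $p'$ with $w(p')=w$ and a point $\xi\in K_t(p)\cap K_t(p')$. For $|y|\le w$, property (c) gives
$$\Delta(p+y,\xi)\le\Delta(p,\xi)+t+|\xi-\xi_0|\,|y|\le3t.$$
The same holds at $p'$. The set $U=B_w(p)\cup B_w(p')$ is symmetric about $z=(p+p')/2$. Since $\Delta(z,\xi)\ge0$, we get
$$\psi(u)+\psi(2z-u)-2\psi(z)\le6t\qquad(u\in U).$$

Let $r_\tau\ge0$ be $\phi_\tau$ minus a supporting affine function at $z$. All summands of $\psi$ are convex, so the last inequality implies $\int r_\tau(u)\,d\lambda\le6t$ on $U$. For $|y|\le\varepsilon$ and $a=w/\varepsilon\ge1$, convexity and nonnegativity give
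$$-\frac{r_\tau(p-ay)}a\le r_\tau(p+y)-r_\tau(p)\le\frac{r_\tau(p+ay)}a.$$
Hence $\int|r_\tau(p+y)-r_\tau(p)|\,d\lambda\le12\rho\varepsilon$, and likewise at $p'$. The affine parts cancel in $g_p-g_{p'}$. Integrating over $y\sim\kappa$ and dividing by $\varepsilon$ proves the claim. ∎

Near a singular price, $g_p$ may vary quickly. It is nevertheless almost affine in $p$ on suitably shaped cells.

**Lemma 3.2 (Singular prices).** *The $\rho$-singular points can be covered by at most $CN(\rho)$ parallelepipeds $Q=p_Q+W$, with $W=-W$ depending on $Q$, that have the following property. On $Q$, one can write $g_p=A(p)+u_p$, where $A:\mathbb R^T\to L^1(\lambda)$ is affine, $u_{p_Q}=0$, and*
$$\|u_p-u_{p'}\|_1\lesssim\rho\,\|p-p'\|_W\qquad(p,p'\in Q).$$

*Proof.* Put $t=\rho\varepsilon$. For singular $p$, John's theorem gives a point $\xi_p$ and a centered ellipsoid $E_p$ with
$$\xi_p+E_p\subset K_t(p)\subset\xi_p+TE_p.$$
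By (d), $\operatorname{vol}E_p\gtrsim1/N(\rho)$. Choose a maximal family of singular points $p_i$ whose sets $\xi_i+\frac12E_i$ are disjoint, where $\xi_i=\xi_{p_i}$ and $E_i=E_{p_i}$. By (a), it has at most $CN(\rho)$ elements.

Assign each singular $p$ to an index $i$ such that $\xi_p+\frac12E_p$ contains a point $\xi_i+v$ with $2v\in E_i$. The function $\chi=\Delta(p,\cdot)-\Delta(p_i,\cdot)$ is affine, with gradient $p_i-p$. It is at least $-t$ on $\xi_i+E_i$ and at most $t$ at $\xi_i+v$. Therefore
$$\chi(\xi_i)=2\chi(\xi_i+v)-\chi(\xi_i+2v)\le3t.$$
It follows that $|\langle p-p_i,\cdot\rangle|\le4t$ on $E_i$. Consequently,
$$p\in p_i+4tE_i^\circ,\qquad\xi_i+E_i\subset K_{8t}(p).\tag{4}$$

Exchanging the roles of $p$ and $p_i$ gives $\xi_p+E_p\subset K_{8t}(p_i)$. By (b), this set lies in a translate of $8TE_i$. Thus $E_p\subset8TE_i$, and $K_t(p)-K_t(p)\subset16T^2E_i$.

Choose a centered parallelepiped $W$, depending only on $i$, with
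$$C^{-1}tE_i^\circ\subset W,\qquad 2W\subset\frac{t}{16T^2}E_i^\circ.$$
By (c), every $p$ assigned to $i$ satisfies
$$\psi(p+y)+\psi(p-y)-2\psi(p)\le2t\qquad(y\in2W).\tag{5}$$
Among the points assigned to $i$, take a maximal set with mutual $\|\cdot\|_W$-distances greater than $1$. By (4) and a volume comparison, it has at most $C$ elements. These are the centers $p_Q$.

Fix such a center. Subtract supporting affine functions at $p_Q$ from $\phi_\tau$ and $\phi^\kappa_\tau$, and call the results $r_\tau$ and $r^\kappa_\tau$. Let $m_\tau$ be the sum of $r_\tau+r_\tau^\kappa$ over the vertices of $p_Q+2W$. Pairing opposite vertices in (5) gives $\int m_\tau\,d\lambda\le2^Tt$.

Both $r_\tau$ and $r^\kappa_\tau$ are convex, with values in $[0,m_\tau]$ on $p_Q+2W$. They are therefore $m_\tau$-Lipschitz on $Q$ for $\|\cdot\|_W$. Take $u_p(\tau)=(r^\kappa_\tau(p)-r_\tau(p))/\varepsilon$. ∎

### 3.2. Reducing the number of types

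Let $T\le5$, and set
$$\rho=\varepsilon^{\frac{5-T}{T+3}}\le1,\qquad N=N(\rho)=\varepsilon^{-\frac{3T+1}{T+3}},\qquad\text{so that}\quad \rho/N=\varepsilon^2.\tag{6}$$
The inequality $\rho\le1$ is the only place where the restriction on $T$ enters.

We use the partial coloring theorem of Lovett and Meka [9] in the following form.

> If vectors $v_k\in\mathbb R^m$ and numbers $a_k\ge0$ satisfy $\sum_ke^{-a_k^2/16}\le m/16$, then some $\sigma\in[-1,1]^m$ has at least $m/2$ coordinates equal to $\pm1$ and satisfies $|\langle\sigma,v_k\rangle|\le a_k|v_k|$ for all $k$.

Their statement concerns finite families and coordinates arbitrarily close to $\pm1$. This form, for countable families, follows by compactness.

**Lemma 3.3.** *There is a constant $C_0\ge1$ with the following property. Given $m\ge C_0N$ types $\tau_i$ with masses $w_i\in[0,\bar w]$, there is $\sigma\in[-1,1]^m$, with at least $m/2$ coordinates equal to $\pm1$, such that*
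$$\sum_i\sigma_iw_i=0,\qquad\max_\kappa\sup_{p\in B}\Big|\sum_i\sigma_iw_i\,g^\kappa_p(\tau_i)\Big|\lesssim\bar w\sqrt{m\rho}.$$

*Proof.* Let $\lambda$ be uniform on the $m$ types, and put $\rho_j=2^{-j}\rho$. We build finite sets of functions $\mathcal V_0,\mathcal V_1,\dots$. The construction is carried out for each of the $T+1$ laws $\kappa$, and the resulting sets are merged.

*Step 1: nodes.* For $j\ge0$, let $\mathcal R_j$ be the set of $\rho_j$-regular points, and put $\mathcal R_{-1}=B$. These sets decrease and are eventually empty. Let $\mathcal N_j\subset\mathcal R_j$ be given by Lemma 3.1. When $T=1$, we have $\rho=\varepsilon$, so $\mathcal R_j$ is empty for all $j\ge0$ and we take $\mathcal N_j=\emptyset$.

By Lemma 3.2, $\mathcal R_{j-1}\setminus\mathcal R_j$ splits into at most $CN(\rho_j)$ nonempty pieces $Z$, each contained in a parallelepiped $Q$. In each piece, choose the vertices $z_0,\dots,z_d\in Z$ of a simplex spanning the affine hull of $Z$, with at least half the supremal volume. By Cramer's rule, the barycentric coordinates of any $p\in Z$ satisfy $|\alpha_i(p)|\le2$. Let $\mathcal Z_j$ collect all these vertices.

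Put into $\mathcal V_0$ the constant $1$ and the functions $g_z$ for $z\in\mathcal N_0\cup\mathcal Z_0$. For $j\ge1$, each $z\in\mathcal N_j\cup\mathcal Z_j$ belongs to $\mathcal R_{j-1}$. Choose $z'\in\mathcal N_{j-1}$ with $\|g_z-g_{z'}\|_1\le24\rho_{j-1}$, and put $g_z-g_{z'}$ into $\mathcal V_j$.

*Step 2: residuals.* On a piece $Z$ of level $j$, define
$$\zeta_p=g_p-\sum_i\alpha_i(p)g_{z_i}=u_p-\sum_i\alpha_i(p)u_{z_i}.$$
The first expression gives $\|\zeta_p\|_\infty\lesssim1$. The second gives $\|\zeta_p\|_1\lesssim\rho_j$ and
$$\|\zeta_p-\zeta_{p'}\|_1\lesssim\rho_j\big(\|p-p'\|_W+|\alpha(p)-\alpha(p')|\big).$$
Hence, for every $k\ge0$, the set $\{\zeta_p:p\in Z\}$ contains a $C\rho_{j+k}$-net in $L^1$ with at most $C2^{(2T+1)k}$ elements. For $k=0$, take the net $\{\zeta_{z_0}\}=\{0\}$. For $k\ge1$, put into $\mathcal V_{j+k}$ the difference between each element of the $k$-th net and a nearest element of the preceding net.

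*Step 3: coloring.* Since $N(\rho_j)=2^{j(T+1)/2}N$, we have $\#\mathcal V_j\lesssim2^{(2T+1)j}N$. For $j\ge1$ and $v\in\mathcal V_j$,
$$\|v\|_2^2\le\|v\|_1\|v\|_\infty\lesssim\rho_j.$$
Apply the partial coloring theorem to the vectors $(w_iv(\tau_i))_{i\le m}$, with threshold $4\sqrt{(2T+2)j}$ for $v\in\mathcal V_j$. The sum of the exponentials is at most $CN$, hence at most $m/16$ if $C_0$ is large.

The resulting functional $D(v)=\sum_i\sigma_iw_iv(\tau_i)$ vanishes on $\mathcal V_0$, and
$$\Sigma:=\sum_{j\ge1}\max_{v\in\mathcal V_j}|D(v)|\lesssim\bar w\sqrt{m\rho}\sum_{j\ge1}\sqrt j\,2^{-j/2}\lesssim\bar w\sqrt{m\rho}.$$
Telescoping along the links of Step 1 gives $|D(g_z)|\le\Sigma$ for every $z\in\mathcal N_j\cup\mathcal Z_j$. Telescoping along the nets of Step 2 and letting $k\to\infty$ gives $|D(\zeta_p)|\le\Sigma$. Every $p\in B$ lies in some piece, so $|D(g_p)|\le(2T+3)\Sigma$. ∎

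*Proof of Theorem 3.1.* For $T\ge6$, combine Lemma 2.1 and Proposition 2.1 with $\varepsilon=n^{-1/2}$.

Let $T\le5$. Proposition 2.1, applied with a very large sample, gives a finitely supported $\nu_0$ with $d_\varepsilon(\mu,\nu_0)\lesssim\varepsilon$. We reduce its support in steps.

Suppose the current measure has $k\ge3C_0N$ atoms. Apply Lemma 3.3 to its $m=\lfloor k/2\rfloor\ge k/3$ lightest atoms, whose masses are at most $2/k$. After replacing $\sigma$ by $-\sigma$ if necessary, at least $m/4$ coordinates equal $-1$. Replace each $w_i$ by $(1+\sigma_i)w_i$. This gives a probability measure with at most $11k/12$ atoms, at $d_\varepsilon$-distance at most $C\sqrt{\rho/k}$ from the previous one.

Repeat until fewer than $3C_0N$ atoms remain. The errors are dominated by a geometric series. By (6), the final measure $\nu$ satisfies
$$d_\varepsilon(\mu,\nu)\lesssim\varepsilon+\sqrt{\rho/N}=2\varepsilon.$$
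Lemma 2.1 gives $\operatorname{err}(\mu,\nu)\lesssim\varepsilon$. For $n\ge3C_0$, choose $\varepsilon$ so that $3C_0N=n$. For smaller $n$, use $\operatorname{err}\le2R$. ∎

### 3.3. Construction of populations that are hard to approximate

The first $T-1$ prices will select a point $z$. At this point, each player has a threshold $\gamma(z)$ for consuming the last product. Different points will split the population in unrelated ways, and a panel must weigh all these splits correctly.

Write $x=(x',x_T)$ and put $\delta=1/(2\sqrt T+4)$. Call a $C^1$ function $\gamma:\mathbb R^{T-1}\to\mathbb R$ *admissible* if $|\gamma|\le1$, $|\nabla\gamma|\le1$ and $\nabla\gamma$ is $\delta$-Lipschitz. It defines the type with action set $[0,1]^T$ and, up to an additive constant, private cost
$$h_\gamma(x)=\max_{z\in\mathbb R^{T-1}}\Big\{\langle x',z\rangle+x_T\gamma(z)-\tfrac12|z|^2\Big\}.\tag{7}$$
This function is convex, as a maximum of affine functions.

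If $\max_i|x_i|\le\sqrt T+2$, the objective in (7) is strongly concave. Its maximizer is the fixed point of the $\frac12$-contraction $z\mapsto x'+x_T\nabla\gamma(z)$, and $\nabla h_\gamma(x)=(z,\gamma(z))$. On this box, $\nabla h_\gamma(x)$ is therefore bounded and Lipschitz in $(x,\gamma)$, with the $C^1$ norm on $\gamma$.

**Lemma 3.4.** *Let $(\gamma_\tau)$ be admissible functions with a common critical point $z\in[0,1]^{T-1}$. Let $\pi\in[0,1]$ satisfy $|\gamma_\tau(z)-\pi|\ge\varepsilon$ for $\mu$-almost every $\tau$. Put*
$$y_\tau=\tfrac12\big(1+\operatorname{sign}(\pi-\gamma_\tau(z))\big),\qquad\operatorname{sign}0=0.$$
*Then, for every population $\nu$, there is $q\in[0,2]^T$ with*
$$|X(\mu,c_q)-X(\nu,c_q)|\ge\min\Big\{\varepsilon,\ \Big|\int y_\tau\,d(\nu-\mu)\Big|\Big\}.$$

*Proof.* Let $\hat Y=\int y_\tau\,d\nu$ and $q=(2z,\pi+\hat Y)$. At an aggregate $(z,Y)$, formula (7) gives
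$$f_\tau(x,(z,Y))\ge-\tfrac12|z|^2+x_T\big(\gamma_\tau(z)-\pi+Y-\hat Y\big).$$
Equality holds when $x'=z$, because $\nabla\gamma_\tau(z)=0$.

Consider the one-product game with actions $y\in[0,1]$ and costs $y\,(\gamma_\tau(z)-\pi+Y-\hat Y)$. By the inequality above, any of its equilibria becomes an equilibrium of the full game when every player also plays $x'=z$.

For $\nu$, the profile $(y_\tau)$ is such an equilibrium, with aggregate $\hat Y$. For $\mu$, let $Y^*$ be the equilibrium aggregate. If $|Y^*-\hat Y|<\varepsilon$, then almost every cost coefficient has the strict sign of $\gamma_\tau(z)-\pi$, so $Y^*=\int y_\tau\,d\mu$. ∎

Fix a smooth $b:\mathbb R^{T-1}\to[0,1]$, supported in the unit ball, with $b(0)=1$. An *$\varepsilon$-bump* centered at $z_0$ is the function
$$z\mapsto\varepsilon\, b\Big(\frac{z-z_0}{C_1\sqrt\varepsilon}\Big).$$
Here $C_1$ is so large that, for $\varepsilon\le1$, the gradient is bounded by $\sqrt\varepsilon$ and the Hessian by $\delta$. When $T=1$, a bump is just the number $\varepsilon$.

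**Case 1: At most five products.**

*Proof of Theorem 3.2 i).* Let $M$ be the largest power of two not exceeding $n^{2(T-1)/(T+3)}$, so that $M\le n$. Put $L=\lceil2n/M\rceil$. Then
$$L\sqrt M\asymp n^{4/(T+3)}.$$
Let $\varepsilon=a\,n^{-4/(T+3)}$. For $a>0$ small enough, $(4L+2)\varepsilon\le1$, and $[0,1]^{T-1}$ contains the centers $z_1,\dots,z_M$ of disjointly supported $\varepsilon$-bumps $b_1,\dots,b_M$.

Let $H$ be an $M\times M$ Hadamard matrix. Let $\mu$ be uniform on the $LM$ admissible functions
$$\gamma_{l,i}=4l\varepsilon+\sum_kH_{ki}b_k,\qquad1\le l\le L,\quad1\le i\le M.$$

Let $\nu$ have at most $n\le LM/2$ atoms. For some $l$, it gives no mass to at least $M/2$ of the types $(l,i)$. Put $v_i=(\nu-\mu)(\{(l,i)\})$. Since $|Hv|^2=M|v|^2$, some $k$ satisfies
$$|(Hv)_k|\ge|v|\ge\frac1{L\sqrt{2M}}.$$

At the common critical point $z_k$, all thresholds are odd multiples of $\varepsilon$. Lemma 3.4 therefore applies with $\pi=(4l-2)\varepsilon$, $4l\varepsilon$ and $(4l+2)\varepsilon$. Denote the three profiles by $y^-,y^0,y^+$.

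The combination $y^-+y^+-2y^0$ equals $H_{ki}$ on the type $(l,i)$ and vanishes on the types $(l',i)$ with $l'\neq l$. Hence one of the three profiles satisfies $|\int y\,d(\nu-\mu)|\ge\frac14|(Hv)_k|$. Both this number and $\varepsilon$ are $\gtrsim n^{-4/(T+3)}$. ∎

**Case 2: At least six products.**

There is now room for polynomially more bumps than types. This surplus produces the logarithm.

**Lemma 3.5.** *For every large even $M$ and every $J\ge M^{6/5}$, there is $H\in\{\pm1\}^{J\times M}$ such that each $w\in[0,1]^M$ with at most $M/2$ nonzero entries satisfies*
$$\max_k\Big|\sum_iH_{ki}\Big(w_i-\frac1M\Big)\Big|\gtrsim\sqrt{\frac{\log M}M}.$$

*Proof.* Take independent uniform signs. Fix $w$ and a set of $M/2$ indices where it vanishes. In a given row, these indices contribute $1/M$ times a sum of $M/2$ independent signs. By Stirling's formula, there is an absolute $a>0$ such that, for large $M$, this contribution exceeds $a\sqrt{\log M/M}$ with probability at least $2M^{-1/10}$.

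The contribution of the other indices is independent and symmetric, so it is nonnegative with probability at least $1/2$. The probability that no row exceeds $a\sqrt{\log M/M}$ is thus at most
$$(1-M^{-1/10})^J\le\exp(-M^{11/10}).$$

At most $(M^2+1)^M$ vectors $w$ have all their entries in $M^{-2}\mathbb Z$. For large $M$, one matrix works for all of them. Rounding an arbitrary $w$ down to this grid preserves its zeros and changes each row sum by at most $1/M$. ∎

*Proof of Theorem 3.2 ii).*

*The population.* Identify the base-32 digits of $\theta\in[0,1)$ with vectors $d_j(\theta)\in\{0,1\}^5$. Put $r=9/20$ and
$$s_\theta=\sum_{j\ge1}r^jd_j(\theta).$$
Let $\mu$ be the law of $s_\theta$ under Lebesgue measure.

The first $j$ digits split the support of $\mu$ into $M_j=32^j$ sets $S_{ji}$, each of mass $1/M_j$. Their mutual distances are at least $r^j\big(1-\frac r{1-r}\big)=\frac2{11}r^j$. Define
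$$\omega_{ji}(s)=\max\{0,\ 1-11r^{-j}\operatorname{dist}(s,S_{ji})\}.$$
This function equals $1$ on $S_{ji}$. For given $j$ and $s\in\mathbb R^5$, at most one of the numbers $\omega_{ji}(s)$ is positive.

*The family.* Put $\varepsilon_j=\sqrt{j/M_j}$ and $J_j=M_j^{6/5}$. For a large $j_0$, choose disjoint cubes of sides $j^{-2}$, $j\ge j_0$, inside $[0,1]^{T-1}$. Since $T-1\ge5$, the number of disjointly supported $\varepsilon_j$-bumps that fit in the $j$-th cube is
$$\gtrsim\big(j^{-2}\varepsilon_j^{-1/2}\big)^5=j^{-45/4}M_j^{5/4}.$$
This exceeds $J_j$ if $j_0$ is large. Choose $J_j$ such bumps $b_{jk}$, with centers $z_{jk}$. Let $H^j\in\{\pm1\}^{J_j\times M_j}$ be given by Lemma 3.5. Set
$$\gamma_s=\sum_{j\ge j_0}\ \sum_{k\le J_j}\Big(\sum_{i\le M_j}H^j_{ki}\,\omega_{ji}(s)\Big)b_{jk},\qquad h_s=h_{\gamma_s}.$$

The bumps have disjoint supports and coefficients in $[-1,1]$. The partial sums are therefore admissible. They converge in $C^1$, so $\gamma_s$ is admissible. Moreover,
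$$\|\gamma_s-\gamma_{s'}\|_{C^1}\lesssim\sup_j\big(\sqrt{\varepsilon_j}\,r^{-j}\big)|s-s'|\lesssim|s-s'|,$$
because $32^{-1/4}<r$. Thus $\nabla h_s(x)$ is Lipschitz in $(x,s)$.

*The error.* Let $\nu$ have at most $n$ atoms in $\mathbb R^5$. Take the least $j\ge j_0$ with $M_j\ge2n$, so that $M_j\asymp n$. The vector $w_i=\nu(\{\omega_{ji}>0\})$ has at most $M_j/2$ nonzero entries. Let $k$ be the row supplied by Lemma 3.5.

The point $z_{jk}$ is critical for every $\gamma_s$, and $|\gamma_s(z_{jk})|=\varepsilon_j$ on the support of $\mu$. Apply Lemma 3.4 with $z=z_{jk}$ and $\pi=0$. Its profile satisfies
$$\Big|\int y_s\,d(\nu-\mu)\Big|=\frac12\Big|\sum_iH^j_{ki}\Big(w_i-\frac1{M_j}\Big)\Big|\gtrsim\sqrt{\frac{\log n}n}.$$
Since also $\varepsilon_j\asymp\sqrt{\log n/n}$, the theorem follows. ∎

**Remark 3.1.** Indexed by $\theta$, this game has a constant polytope of actions, a bounded parameter $s_\theta\in\mathbb R^5$, and a cost gradient that is Lipschitz in the parameter. It is thus covered by the meshgrid construction of [5]. It is aggregatively strongly monotone with modulus $1$, and [5, Theorem 3.1] guarantees an error $O(n^{-1/10})$. Our two theorems show that its best $n$-type error has order exactly $\sqrt{\log n/n}$.

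## 4. Back to the Smart Grid Example

With a peak and an off-peak period, and under Assumptions 1 and 2, Theorem 3.1 gives accuracy $\varepsilon$ with $O(\varepsilon^{-7/5})$ households, however many parameters describe them. With hourly prices, $\Theta(\varepsilon^{-2}\log(1/\varepsilon))$ households are sufficient and, in the worst case, necessary.

The households of [5, Section 4] have no private cost and differ only in their action sets. This feature alone does not remove the barrier.

**Proposition 4.1.** *Let $T\ge7$. There are a family of uniformly bounded compact convex action sets in $\mathbb R_+^T$, with zero private costs, a population $\mu$ and a bounded set $\mathcal Q$ such that, for all $n\ge2$, every $n$-type approximation $\nu$ satisfies*
$$\sup_{q\in\mathcal Q}|X(\mu,c_q)-X(\nu,c_q)|\gtrsim\sqrt{\log n/n}.$$

*Proof.* Take the family and population of Theorem 3.2 ii) in dimension $T-1$, normalized so that $0\le h_s\le\bar h$ on the cube. Give type $s$ the lifted action set
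$$\{(x,y):x\in[0,1]^{T-1},\ h_s(x)\le y\le\bar h\}.$$
When the last price is positive, every best reply has $y=h_s(x)$.

Given $\nu$, take the shift $q$ supplied by Theorem 3.2 ii), and an equilibrium $(\hat x_s)$ of the original game for $\nu$. Let $\hat X$ be its aggregate and $\hat Y=\int h_s(\hat x_s)\,d\nu$. Under the shift $(q,\hat Y-1)$, the point $(\hat X,\hat Y)$ is the lifted equilibrium aggregate for $\nu$, since the last price is then $1$.

Let $(X^*,Y^*)$ be the lifted equilibrium aggregate for $\mu$, at distance $\eta$ from $(\hat X,\hat Y)$. We may assume $\eta\le1/2$. The last price is then $\pi=1+Y^*-\hat Y>0$. Hence $X^*$ is the equilibrium aggregate of the original game for the shift
$$q'=X^*+(q-X^*)/\pi,$$
and $|q'-q|\lesssim\eta$. The equilibrium aggregate is $1$-Lipschitz in the shift, so in the original game
$$\sqrt{\log n/n}\lesssim|X(\mu,c_q)-\hat X|\le|q-q'|+|X^*-\hat X|\lesssim\eta.\qquad∎$$

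## 5. Conclusion

For public products games without coupling constraint, under bounded, Lipschitz and strongly monotone tariffs, the worst-case error of an optimal panel is $o(n^{-1/2})$ exactly when there are at most four products. It has order $n^{-1/2}$ with five products. From six products on, random sampling is optimal up to a constant in the worst case.

Our bounds do not match for $T=2,3,4$, and we do not claim that either exponent is the true one there. We have not tracked the dependence of the constants on $T$. Finally, our upper bounds concern the aggregate only and use the separable form of the costs. Whether the same threshold holds for all the aggregatively strongly monotone games of [5] is open.

## References

[1] R. Arya, S. Arya, G. D. da Fonseca, D. M. Mount. Optimal bound on the combinatorial complexity of approximating polytopes. *ACM Trans. Algorithms* 18 (2022).

[2] I. Bárány, D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika* 35 (1988).

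[3] E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Math. J.* 17 (1976).

[4] D. Davis, D. Drusvyatskiy. Graphical convergence of subgradients in nonconvex optimization and learning. arXiv:1810.07590.

[5] P. Jacquot, C. Wan. Nonatomic aggregative games with infinitely many types. arXiv:1906.01986.

[6] P. Jacquot, C. Wan, O. Beaude, N. Oudjane. Efficient estimation of equilibria in large aggregative games with coupling constraints. arXiv:1911.10571.

[7] A. Jambulapati, J. R. Lee, Y. P. Liu, A. Sidford. Sparsifying sums of norms. arXiv:2305.09049.

[8] P. Klein, N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Comput.* 44 (2015).

[9] S. Lovett, R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.* 44 (2015).

[10] J. Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Math.* 177 (1996).

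[11] V. Reis, T. Rothvoss. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147.

[12] J. W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.

[13] J. Spencer. Six standard deviations suffice. *Trans. Amer. Math. Soc.* 289 (1985).

[14] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.* 36 (1965).

[15] L. Tian, J. O. Royset. Failure of uniform laws of large numbers for subdifferentials and beyond. arXiv:2511.16568.
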